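\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\bb}{\boldsymbol{\beta}}
\title{\textbf{Rate-Optimal $2^K$ Paired Comparison Designs away from Indifference: Sample Size and Profile Strength}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider non-adaptive Bradley--Terry experiments with $K$ two-level attributes and interactions of up to $t$ attributes, in which at most $S$ attributes are shown at a time. We determine, up to constant factors and over all designs and estimators, how many pairs are needed to estimate all but a small proportion of the effects to within $\delta$. The effects are assumed to be independent, mostly bounded and subject to a hierarchy condition, and those of highest order have a symmetric unimodal distribution that is wide compared with $\delta$. One formula covers all $K$, $S$ and such distributions. It shows that a profile strength of order $\delta^{-2/t}$ always attains the optimal rate. If the variance is infinite and $t\geq2$, then full profiles need an unbounded number of pairs per parameter as $K$ grows, whereas partial profiles do not.
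\end{abstract}

\section{Introduction}
In a paired comparison experiment respondents choose between two alternatives that are described by the levels of several attributes. Such experiments are a standard way of measuring preferences, and their design is surveyed by \citet{street2007} and \citet{grossmann2015}. When there are many attributes it is common to show only some of them. The experimenter then has two basic decisions to make: how many pairs to present, and how many attributes to show in each pair. The second number is called the profile strength.

For models with interactions, optimal designs have been derived by \citet{grasshoff2003} for first-order, by \citet{nyarkoschwabe2019} for second-order and by \citet{nyarko2019} for third-order interactions. The last paper, which treats both full and partial profiles, is our starting point. These results concern the linear model and apply to binary choices under indifference, that is, when all effects vanish. In that theory partial profiles are costly. Showing $S$ out of $K$ attributes multiplies the information on an interaction of $t$ attributes by a factor of order $(S/K)^t$.

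Away from indifference, longer profiles also produce larger utility differences and hence more predictable choices. \citet{huber1996} and \citet{kessels2011a} showed by computation how much can be gained by taking non-zero effects into account, and \citet{kessels2011b} recommended partial profiles as a protection against dominant attributes. Minimax bounds for paired comparisons with bounded utilities are due to \citet{shah2016}. For logistic regression with prescribed random covariates, \citet{hsu2024} and \citet{chardon2024} determined how the sample size depends on the norm of the parameter. The principle that the information comes from near ties is central to their work. That the error of coarsely quantized measurements can decrease in inverse proportion to their number is familiar from \citet{goyal1998}. To our knowledge, the smallest sample size over all paired comparison designs of a given profile strength has not been determined for effects of general size, even without interactions.

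The aim of this paper is to determine its order. Let $p$ be the number of parameters, let $b$ be distributed as an interaction of $t$ attributes, and put $H(R)=\E\min(1,b^2/R^2)$. Under the assumptions (A1)--(A3) of Section~3 (independence, a symmetric unimodal distribution that is wide compared with $\delta$, mostly bounded effects and a hierarchy condition), the number of pairs needed by a non-adaptive design to estimate most effects to within $\delta\leq1$ is of order
\begin{equation}\label{eq:main}
\frac{p}{\delta^2}\,\inf_{R\geq1}R\,\bigl(\delta^2+S^{-t}+H(R)\bigr).
\end{equation}
No limit is taken. The lower bound holds for every design and every estimator, and the upper bound is attained by a randomized design with a least squares analysis. The indifference theory corresponds to keeping only the term $S^{-t}$. The other two terms limit what can be gained by showing more attributes.

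Section~2 states the design problem and Section~3 specifies the model. The bounds, the designs and the consequences for the profile strength are given in Section~4, followed by a discussion in Section~5. The proofs are collected in the Appendix.

\section{General Setting}
An alternative $\mathbf i$ has utility $\mathbf f(\mathbf i)^\top\bb$, where $\mathbf f$ is a vector of $p$ known regression functions and $\bb=(\beta_A)$ is unknown. When the pair $(\mathbf i,\mathbf j)$ is presented we observe $Y=1$ if $\mathbf i$ is chosen and $Y=0$ otherwise. In the model of \citet{bradley1952},
\begin{equation*}
\Prob(Y=1\mid\bb)=F\bigl((\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\bb\bigr),\qquad F(u)=\frac{1}{1+e^{-u}},
\end{equation*}
and the responses are independent given $\bb$. We write $\psi=F'=F(1-F)$ and note that $\psi(u)\leq e^{-|u|}$.

A design of size $N$ is a list of $N$ pairs, with repetitions allowed, that is fixed before any response is seen. It may be randomized independently of $\bb$. For a fixed tolerance $\varepsilon$ we call a design \emph{$\delta$-accurate} if there is an estimator $\hat{\bb}$ with
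\begin{equation}\label{eq:acc}
\frac1p\sum_A\Prob\bigl(|\hat\beta_A-\beta_A|>\delta\bigr)\leq\varepsilon .
\end{equation}
The probability refers to the responses, to the randomization and, if it has a prior distribution, to $\bb$. Thus \eqref{eq:acc} concerns actual estimation errors and does not rely on an approximation by the information matrix. An effect with $|\hat\beta_A-\beta_A|>\delta$ is said to be \emph{missed}.

\section{Higher-Order Interactions Model}
As in \citet{nyarko2019}, an alternative is a vector $\mathbf i\in\{-1,0,1\}^K$, where $i_k=0$ means that attribute $k$ is not shown. Its utility is
\begin{equation*}
\mathbf f(\mathbf i)^\top\bb=\sum_{A\subseteq\{1,\dots,K\},\ 1\leq|A|\leq t}\beta_A\prod_{k\in A}i_k .
\end{equation*}
The main effects model has $t=1$ and the third-order interactions model has $t=4$. There are $p_r=\binom Kr$ effects of $r$ attributes, and $p=p_1+\dots+p_t$. For $r\leq t\leq K$ the ratio $\binom Kr/\binom Kt$ is non-increasing in $K$. In particular $p\leq2^tp_t$.

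Both alternatives of a pair show the same attributes. Their number $s$ is the profile strength, and the number $d$ of attributes in which the alternatives differ is the comparison depth. The utility difference contains $\beta_A$, with coefficient $\pm2$, exactly when all attributes of $A$ are shown and an odd number of them differ. The pair therefore has
\begin{equation}\label{eq:nu}
\nu=\sum_{j\text{ odd}}\binom dj\binom{s-d}{t-j}
\end{equation}
\emph{active} interactions of $t$ attributes. We admit all pairs of profile strength at most $S$, and denote by $N^*(K,S,\delta)$ the smallest size of a $\delta$-accurate design. Throughout,
\[
1\leq t\leq S\leq K,\qquad 0<\delta\leq1,\qquad 0<\varepsilon\leq2^{-t-1}.
\]

The size of the effects is described by the functions
\begin{equation*}
H_r(R)=\frac1{p_r}\sum_{|A|=r}\E\min\bigl(1,\beta_A^2/R^2\bigr),\qquad H=H_t .
\end{equation*}
They are non-increasing and satisfy $H_r(aR)\geq H_r(R)/a^2$ for $a\geq1$. We use three assumptions.
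\begin{itemize}
\item[(A1)] The effects are independent. Those with $|A|=t$ have a common distribution $\mu$ whose density is symmetric and non-increasing on $(0,\infty)$, and $\mu([-\delta,\delta])\leq1/10$.
\item[(A2)] For a number $B>0$ and every $r$, the expected proportion of the effects of $r$ attributes with $|\beta_A|>B$ is at most $4^{-t-1}\varepsilon$.
\item[(A3)] For a number $\kappa\geq1$ we have $H_r(R)^{t/r}\leq\kappa H(R)$ for all $R\geq1$ and $r\leq t$.
\end{itemize}
The last part of (A1) says that the effects are not already known to within $\delta$. Every fixed choice of one distribution per order satisfies (A2) for some $B$. Condition (A3) holds with $\kappa=1$ if all effects have the same distribution. It also holds for centred normal effects with geometrically decreasing variances $\rho^{|A|}$, with $\kappa$ independent of $\rho\in(0,1]$. No moments are required.

Positive constants are denoted by $c$ and $C$ and may change from line to line. They never depend on $K$, $S$ or $\delta$. We write $x\asymp y$ if $cy\leq x\leq Cy$, and we put
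\begin{equation*}
\Gamma=\inf_{R\geq1}R\,\bigl(\delta^2+S^{-t}+H(R)\bigr).
\end{equation*}

\section{Optimal Designs}
We first bound what a single response can add to a coarse knowledge of the effects. Put $\sigma=20\delta$. Let $J$ consist of all $\beta_A$ with $|A|<t$ and of the integers $\lfloor\beta_A/\sigma\rfloor$ for $|A|=t$. Conditional mutual information is denoted by $I(\,\cdot\,;\cdot\mid\cdot\,)$.

\begin{lemma}\label{lem:info}
Assume \textup{(A1)}. The response $Y$ to a pair with $\nu$ active interactions satisfies $I(\bb;Y\mid J)\leq C\,\iota(\nu)$, where $C$ is an absolute constant and
\begin{equation*}
\iota(\nu)=\min(1,\nu\sigma^2)\int_0^1\exp\Bigl(-\frac{\nu}{7}\,H(\bar a/v)\Bigr)\,dv,\qquad \bar a=\max(1,\sigma\sqrt\nu).
\end{equation*}
\end{lemma}

The first factor is the gain from having many active interactions. The integral bounds the chance that the choice is still in doubt.

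\begin{theorem}\label{thm:lower}
Assume \textup{(A1)}. If the pairs of a $\delta$-accurate design have $\nu_1,\dots,\nu_N$ active interactions, then $\E\sum_{\ell=1}^N\iota(\nu_\ell)\geq cp$. Moreover,
\[
N^*(K,S,\delta)\geq c\,p\,\Gamma/\delta^2 .
\]
The constant $c$ depends only on $t$.
\end{theorem}

We now turn to the construction. Consider a \emph{block} of $s\geq t$ attributes and let $n=\sum_{r=1}^t\binom sr$ be the number of its effects. In the next two lemmas only attributes of the block are shown, and $\bb\in\mathbb R^n$ is fixed. Norms and distances are Euclidean.

The design has two parts. In the first, random profiles of strength $s$ are each compared with a number of random partners proportional to $R$, where $R$ bounds $\|\bb\|$. Typically some partner is nearly tied with the profile, and such a pair yields a linear equation for $\bb$. Near ties need not determine $\bb$ well. For instance, they say little about its length. However, they can fail in only $O(R)$ directions, whatever the structure of $\bb$.

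\begin{lemma}\label{lem:ties}
For $0<\eta<1$ there are constants $m_0$ and $C$, depending only on $t$ and $\eta$, with the following property. For $R\geq1$ and every integer $m\geq m_0$ there is a randomized design with at most $CnRm$ pairs of strength $s$, from whose responses one can compute a vector $\mathbf b$ and a subspace $W$ of $\mathbb R^n$ such that, whenever $\|\bb\|\leq R$,
\[
\dim W\leq CR\quad\text{and}\quad\operatorname{dist}(\bb-\mathbf b,W)^2\leq C/m
\]
with probability at least $1-\eta$.
\end{lemma}

In the second part a random sample of $O(R)$ effects is measured directly by pairs of depth one and strength at most $t$. This settles the remaining directions, although they are not known when the sample is drawn. Call $A$ \emph{moderate} if $|\beta_{A'}|\leq B$ for all non-empty $A'\subseteq A$, and let $\chi(\bb)$ be the proportion of the $n$ effects that are not moderate.

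\begin{lemma}\label{lem:block}
Let $0<\eta<1$, $R\geq1$ and $n\delta^2\leq1$. There are a randomized design with at most $CR/\delta^2$ pairs and an estimator such that, whenever $\|\bb\|\leq R$, the expected proportion of missed effects is at most $\chi(\bb)+\eta$. The constant $C$ depends only on $t$, $\eta$ and $B$.
\end{lemma}

Covering the $K$ attributes by random blocks of a suitable size gives the upper bound. It requires neither independence nor symmetry, and $\bb$ may be non-random.

\begin{theorem}\label{thm:upper}
Let $R\geq1$ and $h\geq0$. There are a randomized design of profile strength at most $S$ and of size at most
\[
C\,p\,R\,(\delta^2+S^{-t}+h)/\delta^2
\]
and an estimator such that \eqref{eq:acc} holds for every fixed or random $\bb$ that satisfies \textup{(A2)} and $\max_rH_r(R)^{t/r}\leq h$. The constant $C$ depends only on $t$, $\varepsilon$ and $B$.
\end{theorem}

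Taking $h=\kappa H(R)$, optimizing over $R$ and combining with Theorem~\ref{thm:lower}, we obtain the main result.

\begin{theorem}\label{thm:main}
Under \textup{(A1)--(A3)},
\[
c\,\frac{p\,\Gamma}{\delta^2}\leq N^*(K,S,\delta)\leq C\,\frac{p\,\Gamma}{\delta^2},
\]
where $c$ depends only on $t$, and $C$ depends only on $t$, $\varepsilon$, $B$ and $\kappa$.
\end{theorem}

Under indifference a pair contributes the Fisher information $1$ to each of its active interactions, and the largest value of $\nu$ is of order $S^t$. The indifference theory therefore predicts a sample size of order $N_0=p/(S^t\delta^2)$.

\begin{corollary}\label{cor:general}
Under \textup{(A1)--(A3)} the following holds, with constants depending only on $t$, $\varepsilon$, $B$ and $\kappa$.\\
$\mathrm{(a)}$ If $S\geq\delta^{-2/t}$, then $N^*(K,S,\delta)\leq C\,N^*(K,K,\delta)$.\\
$\mathrm{(b)}$ $c\sqrt{1+S^tH(1)}\leq N^*(K,S,\delta)/N_0\leq C\,(1+S^tH(1))$.
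\end{corollary}

By (a), the profile strength that is needed is bounded in terms of the required accuracy, however many attributes there are. For third-order interactions it is at most of order $\delta^{-1/2}$. By (b), the indifference theory gives the right order exactly when $S^tH(1)$ stays bounded.

Beyond that range the tails of the effects matter. We say that $\mu$ has tail index $\alpha\in(0,2)$ if $\mu(|b|>x)\asymp x^{-\alpha}$ for $x\geq1$. An example is Student's distribution with $\alpha$ degrees of freedom. In the next two corollaries $\mu$ is fixed and the constants may also depend on it.

\begin{corollary}\label{cor:rates}
Under \textup{(A1)--(A3)},
\[
N^*(K,S,\delta)\asymp p\,\delta^{-2}(\delta^2+S^{-t})^{\gamma},
\]
where $\gamma=1/2$ if $\mu$ has finite variance, $\gamma=1-1/\alpha$ if it has tail index $1<\alpha<2$, and $\gamma=0$ if it has tail index $\alpha\leq1$.
\end{corollary}

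Table~\ref{tab:1} shows the result of optimizing over $S$. For tails as heavy as those of the Cauchy distribution the shortest profiles that identify the model are already rate-optimal.

\begin{table}[ht]
\centering
\caption{Orders of the optimal sample size and of the smallest profile strength that attains it, for $K\geq\delta^{-2/t}$}\label{tab:1}
\begin{tabular}{lcc}
\toprule
Distribution $\mu$ & Pairs per parameter & Profile strength\\
\midrule
finite variance & $\delta^{-1}$ & $\delta^{-2/t}$\\
tail index $1<\alpha<2$ & $\delta^{-2/\alpha}$ & $\delta^{-2/t}$\\
tail index $\alpha\leq1$ & $\delta^{-2}$ & $t$\\
\bottomrule
\end{tabular}
\end{table}

When the variance is infinite, very long profiles are harmful.

\begin{corollary}\label{cor:full}
Assume \textup{(A1)--(A3)}.\\
$\mathrm{(a)}$ Let $t\geq2$, let $\mu$ have infinite variance and fix $\delta$. For $\delta$-accurate designs consisting of full profiles, $N/p\to\infty$ as $K\to\infty$, whereas $N^*(K,t,\delta)/p$ stays bounded.\\
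$\mathrm{(b)}$ Let $\mu$ have tail index $\alpha$ and let $K\geq4t$. A $\delta$-accurate design consisting of full profiles has $N\geq c\,p\,K^{(t-1)(1/\alpha-1/2)}/\delta$. If its comparison depths lie between $K/4$ and $3K/4$, then $N\geq c\,p^{1/2+1/\alpha}/\delta$.\\
$\mathrm{(c)}$ Let $\mu$ have tail index $\alpha$, and consider a $\delta$-accurate non-randomized design of size at most $MN^*$, where $N^*=N^*(K,S,\delta)$. If $\alpha<1$, at least $cN^*$ of its pairs have $1\leq\nu\leq C_M$. If $1<\alpha<2$ and $S\geq\delta^{-2/t}$, at least $cN^*$ of its pairs have $1/C_M\leq\nu\delta^2\leq C_M$. The constant $C_M$ also depends on $M$.
\end{corollary}

For third-order interactions with Cauchy effects and fixed $\delta$, full profiles of intermediate depth thus need at least of order $K^6$ pairs, while order $K^4$ suffices with profile strength four.

Finally, the same rate holds for a worst-case problem without a prior. Let $\Theta_\mu$ be the set of all $\bb$ such that, for every $r$ and $x>0$, the proportion of the effects of $r$ attributes with $|\beta_A|>x$ is at most $t2^{t+2}\mu(|b|>x)$.

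\begin{corollary}\label{cor:minimax}
Let $\mu$ and $\delta$ be as in \textup{(A1)}, let $\Gamma$ be computed from $\mu$, and let $\varepsilon\leq2^{-t-2}$. The smallest size of a randomized design of profile strength at most $S$ for which one estimator satisfies \eqref{eq:acc} at every $\bb\in\Theta_\mu$ is of order $p\Gamma/\delta^2$, with constants depending only on $t$, $\varepsilon$ and $\mu$.
\end{corollary}

\section{Discussion}
Under indifference the required number of pairs decreases like $S^{-t}$, so that partial profiles can be justified only by the burden on the respondent \citep{grasshoff2003,nyarko2019}. For binary choices under (A1)--(A3) this decrease continues only while $S^tH(1)$ is bounded. It then slows down to $S^{-t/2}$ for effects of finite variance, slows down further for heavier tails, and stops at a strength of order $\delta^{-2/t}$ at the latest. Corollary~\ref{cor:full} gives a precise form to the argument of \citet{kessels2011b} on dominant attributes, within a model in which respondents evaluate every profile correctly.

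The results concern orders of magnitude. Our constants are large, and the construction is not tuned for small experiments. Criterion \eqref{eq:acc} allows a small proportion of the effects to be missed, and these may include the largest ones. If the lower-order effects are so large that (A3) fails, Theorems~\ref{thm:lower} and~\ref{thm:upper} remain valid but need not match. That case, sharp constants and adaptive designs are left open.

\section*{Appendix}
We write $\mathrm{KL}(q\,\|\,q')$ for the Kullback--Leibler divergence between two Bernoulli distributions. Taylor's formula for $\log(1+e^u)$ gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\bigl(F(u)\,\|\,F(u')\bigr)=\int_u^{u'}(u'-v)\psi(v)\,dv .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
The case $\nu=0$ is trivial. Let $U$ be the utility difference, and put $\bar U=\E(U\mid J)$, $\Delta=U-\bar U$ and $a=\sigma\sqrt\nu$. Given $J$, the variable $\Delta$ is a sum of $\nu$ independent centred terms, each confined to an interval of length $2\sigma$. Hence $\E(|\Delta|\mid J)\leq a$ and, by Hoeffding's lemma,
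\begin{equation}\label{eq:hoeff}
\E(e^{x\Delta}\mid J)\leq e^{x^2a^2/2}\quad\text{for all real }x .
\end{equation}
For every $q$ that depends only on $J$ we have $I(\bb;Y\mid J)\leq\E\,\mathrm{KL}(F(U)\,\|\,q)$.

If $a\leq1$, take $q=F(\bar U)$. By \eqref{eq:kl} the divergence is at most
\[
\tfrac12\Delta^2e^{|\Delta|-|\bar U|}\leq\tfrac12a^2e^{2|\Delta|/a}e^{-|\bar U|}.
\]
By \eqref{eq:hoeff} its conditional mean is at most $e^2a^2e^{-|\bar U|}$.

If $a>1$, take $q=F(\bar U/a)$, and suppose by symmetry that $\bar U\geq0$. Since $F(-x)\leq e^{-x/a}$ for all real $x$, \eqref{eq:hoeff} gives $\Prob(Y=0\mid J)\leq e^{1/2-\bar U/a}$. The divergence is at most the cross-entropy, whose conditional mean equals
\[
\log\bigl(1+e^{-\bar U/a}\bigr)+\frac{\bar U}{a}\,\Prob(Y=0\mid J)\leq Ce^{-\bar U/(2a)} .
\]

By Jensen's inequality, $\E(e^{-|U|/(2\bar a)}\mid J)\geq e^{-|\bar U|/(2\bar a)-1/2}$. In both cases, therefore,
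\begin{equation}\label{eq:tie}
I(\bb;Y\mid J)\leq C\min(1,a^2)\,\E\,e^{-|U|/(2\bar a)} .
\end{equation}
We bound the last expectation by the method of \citet{esseen1966}. Let $\varphi$ be the characteristic function of $\mu$. Since $e^{-|x|}$ is the characteristic function of the Cauchy distribution and the effects are independent,
\[
\E\,e^{-|U|/(2\bar a)}\leq\int_0^\infty\frac{|\varphi(v/\bar a)|^\nu}{1+v^2}\,dv .
\]
A symmetric unimodal distribution is a mixture of uniform distributions on intervals $[-X,X]$. As $|\sin x/x|\leq1-\min(1,x^2)/7$, we obtain for $v>0$
\[
|\varphi(v)|\leq1-\tfrac17\E\min(1,v^2X^2)\leq\exp\bigl(-H(1/v)/7\bigr).
\]
The function $\exp(-\nu H(\bar a/v)/7)$ is non-increasing in $v$. Its integral against $(1+v^2)^{-1}$ over $(0,\infty)$ is thus at most twice its unweighted integral over $(0,1)$. Inserting this into \eqref{eq:tie} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
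Adjoin any randomization to $J$, and let $\mathbf Y$ be the vector of responses. Fix $A$ with $|A|=t$. Consider a guess that is conditionally independent of $\beta_A$ given $J$. By unimodality, it lies within $\delta$ of $\beta_A$ with probability at most
\[
2\sum_{j\geq0}\mu([j\sigma,j\sigma+2\delta])\leq\mu([-2\delta,2\delta])+\frac{2\delta}{\sigma}\leq\frac3{10}.
\]
Put $I_A=I(\beta_A;\mathbf Y\mid J)$. Pinsker's inequality now gives
\[
\Prob(|\hat\beta_A-\beta_A|\leq\delta)\leq3/10+\sqrt{I_A/2}.
\]
By \eqref{eq:acc} and $p\leq2^tp_t$, the left-hand side is at least $1/2$ on average over $|A|=t$. By concavity, the average of the $I_A$ is at least $2/25$. The effects are independent given $J$, and the responses are independent given $\bb$ and $J$. Hence
\[
\frac{2p_t}{25}\leq\sum_{|A|=t}I_A\leq I(\bb;\mathbf Y\mid J)\leq\sum_{\ell=1}^NI(\bb;Y_\ell\mid J)\leq C\,\E\sum_{\ell=1}^N\iota(\nu_\ell),
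\]
which is the first assertion.

Now let $1\leq\nu\leq S^t$ and put $\nu'=\nu/\bar a^2=\min(\nu,\sigma^{-2})$. For $0<v\leq1$ the definition of $\Gamma$, with $R=1/v$, yields
\[
\nu H(\bar a/v)\geq\nu'H(1/v)\geq\nu'(\Gamma v-\delta^2-S^{-t})\geq\nu'\Gamma v-2 .
\]
Since $\min(1,\nu\sigma^2)=\nu'\sigma^2$, integration gives $\iota(\nu)\leq7e^{2/7}\sigma^2/\Gamma$. The second assertion follows from the first.
\end{proof}

The upper bound uses two auxiliary facts. First, let $g$ range over an affine space of functions of dimension $k$, and fix $x>0$. The set $\{|g|>x\}$ is the disjoint union of $\{g-x>0\}$ and $\{-g-x>0\}$. These are positivity sets of a vector space of dimension at most $k+2$, so they form a class of Vapnik--Chervonenkis dimension at most $k+2$. By \citet[Theorem~8.3.23]{vershynin2018}, the empirical distribution $\Prob_l$ of $l$ independent observations from $\Prob$ satisfies
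\begin{equation}\label{eq:vc}
\E\sup_g\bigl|\Prob_l(|g|>x)-\Prob(|g|>x)\bigr|\leq C\sqrt{(k+1)/l}
\end{equation}
with an absolute constant $C$. The second fact concerns the empirical logit.

\begin{lemma}\label{lem:logit}
Let a pair with utility difference $u$ be presented $m$ times, and let $\hat u\in[-\infty,\infty]$ be such that $F(\hat u)$ is the relative frequency of $Y=1$. For $u_0>0$ there is a constant $C$, depending only on $u_0$, such that
\[
\E\bigl[(\hat u-u)^2;\ |\hat u|\leq u_0+1\bigr]\leq C/m\quad\text{for all }u,
\]
and $\Prob(|\hat u|>u_0+1)\leq C/m$ if $|u|\leq u_0$.
\end{lemma}

\begin{proof}
Let $D=\mathrm{KL}(F(\hat u)\,\|\,F(u))$. Chernoff's bound gives $\Prob(mD>x)\leq2e^{-x}$. If $|\hat u|\leq u_0+1$, then $\psi\geq\psi(u_0+2)$ within distance one of $\hat u$, and \eqref{eq:kl} gives $D\geq c\min(|\hat u-u|,(\hat u-u)^2)$. On this event $(\hat u-u)^2\leq C(D+D^2)$, which proves the first claim. The second is Chebyshev's inequality for the relative frequency.
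\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Define $\theta$ by $11\sqrt\theta=9^{-t}/4$, and put $M=\lceil R/(\psi(1)\theta)\rceil$.

\emph{The design.} In one round we draw $\mathbf i,\mathbf j_1,\dots,\mathbf j_M$ independently and uniformly from $\{-1,1\}^s$ and present each pair $(\mathbf i,\mathbf j_l)$ exactly $m+2$ times. In the analysis we select the first partner $\mathbf j$ whose first two responses are $(1,0)$, and compute $\hat u$ from its other $m$ responses. If $|\hat u|\leq2$, we keep the pair and put $\mathbf z=\mathbf f(\mathbf i)-\mathbf f(\mathbf j)$. If no pair is kept, we put $\mathbf z=\mathbf 0$ and $\hat u=0$. By Lemma~\ref{lem:logit} with $u_0=1$,
\begin{equation}\label{eq:round}
\E(\hat u-\mathbf z^\top\bb)^2\leq C/m ,
\end{equation}
and for $m\geq m_0$ a selected pair with utility difference in $[-1,1]$ is kept with probability at least $1/2$. The design consists of $n_0=\lceil C_1n\rceil$ independent rounds, with $C_1$ chosen below. Its size is at most $CnRm$.

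\emph{Cells of nearly equal utility.} Let $u(\mathbf i)=\mathbf f(\mathbf i)^\top\bb$. The components of $\mathbf f$ are orthonormal under the uniform distribution, so $\E u(\mathbf i)^2\leq R^2$. Divide $\{-1,1\}^s$ into the cells $\{\lfloor u\rfloor=k\}$, $k\in\mathbb Z$, with probabilities $P_k$. Put
\[
Q_k=\sum_{k'}P_{k'}e^{1-|k-k'|},\qquad\text{so that}\qquad\sum_kQ_k\leq6 .
\]
Call cell $k$ \emph{good} if $P_k\geq\theta\max(Q_k,1/R)$. There are at most $R/\theta$ good cells. The cells with $P_k<\theta Q_k$ have total probability at most $6\theta$. Those with $P_k<\theta/R$ have total probability at most
\[
\Prob\bigl(|u|>R/\sqrt\theta\bigr)+\bigl(2R/\sqrt\theta+2\bigr)\theta/R\leq3\theta+2\sqrt\theta .
\]
So the cells that are not good have total probability at most $11\sqrt\theta=9^{-t}/4$.

Let $V$ be the space of all $\mathbf e\in\mathbb R^n$ for which $f_{\mathbf e}=\mathbf f^\top\mathbf e$ has mean zero on every good cell. Its codimension is at most $R/\theta$. Fix a unit vector $\mathbf e\in V$. Since $f_{\mathbf e}$ has degree at most $t$, Bonami's lemma \citep[Section~9.1]{odonnell2014} gives $\E f_{\mathbf e}^4\leq9^t$. By the Cauchy--Schwarz inequality, the cells that are not good contribute at most $1/2$ to $\E f_{\mathbf e}^2=1$.

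Let $\mathbf i'$ be uniform on the cell of $\mathbf i$. Put $Z=f_{\mathbf e}(\mathbf i)-f_{\mathbf e}(\mathbf i')$ if this cell is good and $Z=0$ otherwise. Then $\E Z^2=2\E[f_{\mathbf e}^2;\text{good}]\geq1$. As $\mathbf i'$ is also uniform on $\{-1,1\}^s$, we have $\E Z^4\leq16\cdot9^t$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:pz}
\Prob(Z^2>1/2)\geq9^{-t}/64 .
\end{equation}

\emph{The kept partner.} Given $\mathbf i$, a partner yields the responses $(1,0)$ with probability $g=\E_{\mathbf j}\,\psi(u(\mathbf i)-u(\mathbf j))$. With respect to the uniform distribution, the selected partner therefore has the sub-probability density
\[
\psi\bigl(u(\mathbf i)-u(\mathbf j)\bigr)\,\frac{1-(1-g)^M}{g}.
\]
If $\mathbf i$ lies in cell $k$, then $\psi(1)P_k\leq g\leq Q_k$. If this cell is good, then $Mg\geq1$, and so $1-(1-g)^M\geq1/2$. On cell $k$ the kept partner then has density at least
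\[
\frac{\psi(1)}{4Q_k}\geq\frac{\psi(1)\theta}{4}\cdot\frac1{P_k},
\]
and $1/P_k$ is the density of $\mathbf i'$. With \eqref{eq:pz} we conclude that
\[
\Prob\bigl((\mathbf z^\top\mathbf e)^2>1/2\bigr)\geq4c_1\quad\text{for all unit vectors }\mathbf e\in V,
\]
where $c_1=\psi(1)\theta\,9^{-t}/1024$ depends only on $t$.

\emph{The estimate.} We apply the small-ball argument of \citet{koltchinskii2015}. Let $\mathbf G$ be the average of $\mathbf z\mathbf z^\top$ over the rounds. By \eqref{eq:vc} and Markov's inequality, $C_1$ can be chosen so that the following has probability at least $1-\eta/2$: for every unit vector $\mathbf e\in V$, at least $2c_1n_0$ rounds have $(\mathbf z^\top\mathbf e)^2>1/2$. On this event $\mathbf e^\top\mathbf G\mathbf e\geq c_1$ for all such $\mathbf e$.

Let $W$ be spanned by the eigenvectors of $\mathbf G$ with eigenvalues below $c_1$. On the same event $W\cap V=\{\mathbf 0\}$, so $\dim W\leq R/\theta$. Let $\mathbf b$ minimize $\sum(\hat u-\mathbf z^\top\mathbf b)^2$, where the sum runs over the rounds. Least squares is an orthogonal projection, so
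\[
c_1\operatorname{dist}(\bb-\mathbf b,W)^2\leq(\bb-\mathbf b)^\top\mathbf G(\bb-\mathbf b)\leq\frac1{n_0}\sum(\hat u-\mathbf z^\top\bb)^2 .
\]
By \eqref{eq:round} and Markov's inequality, the right-hand side is at most $C/m$ with probability at least $1-\eta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
\emph{Direct measurement of an effect.} Given $A$, fix $k\in A$. For each $\mathbf x\in\{-1,1\}^{A\setminus\{k\}}$ consider the pair that shows the attributes of $A$, with levels $1$ and $-1$ for attribute $k$ and common levels $\mathbf x$ for the others. Its utility difference $u_{\mathbf x}$ satisfies
\[
u_{\mathbf x}=2\sum_{A':\,k\in A'\subseteq A}\beta_{A'}\prod_{l\in A'\setminus\{k\}}x_l,\qquad
\beta_A=2^{-|A|}\sum_{\mathbf x}u_{\mathbf x}\prod_{l\in A\setminus\{k\}}x_l .
\]
Present each of these pairs $m$ times. Accept the measurement if $|\hat u_{\mathbf x}|\leq2^tB+1$ for all $\mathbf x$, and in that case define $\tilde\beta_A$ by inserting the $\hat u_{\mathbf x}$ into the second formula. If $A$ is moderate, then $|u_{\mathbf x}|\leq2^tB$. Lemma~\ref{lem:logit} gives
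\begin{equation}\label{eq:direct}
\begin{aligned}
\E\bigl[(\tilde\beta_A-\beta_A)^2;\ \text{accepted}\bigr]&\leq C/m&&\text{for every }A,\\
\Prob(\text{not accepted})&\leq C/m&&\text{for moderate }A .
\end{aligned}
\end{equation}

\emph{The design.} Let $L$ be a large constant. Use Lemma~\ref{lem:ties} with $\eta/2$ in place of $\eta$ and with $m=\lceil L/(n\delta^2)\rceil\geq L$. Independently, draw $n_1=\lceil LR\rceil$ effects uniformly with replacement, and measure each of them directly, using fresh responses and $m=\lceil L/\delta^2\rceil$. Since $n\delta^2\leq1$, the total size is at most a constant, depending also on $L$, times $R/\delta^2$. In the rest of this proof $C$ does not depend on $L$.

\emph{The estimate.} Condition on an outcome of the first part for which the conclusion of Lemma~\ref{lem:ties} holds. Then $\dim W\leq CR$, and some $\mathbf w^*\in W$ satisfies $\|\mathbf b+\mathbf w^*-\bb\|^2\leq Cn\delta^2/L$. For $\mathbf w\in W$ and a measurement of a uniformly drawn effect $A$ put
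\[
g_{\mathbf w}=b_A+w_A-\tilde\beta_A\ \text{ if the measurement is accepted},\qquad g_{\mathbf w}=0\ \text{ otherwise}.
\]
Let $\hat{\mathbf w}\in W$ minimize the mean of $g_{\mathbf w}^2$ over the $n_1$ measurements, and put $\hat{\bb}=\mathbf b+\hat{\mathbf w}$.

By \eqref{eq:direct}, $\E g_{\mathbf w^*}^2\leq C\delta^2/L$. The proportion of the sample with $|g_{\hat{\mathbf w}}|>\delta/2$ is at most $4/\delta^2$ times the sample mean of $g_{\mathbf w^*}^2$, so its expectation is at most $C/L$. Write $\Phi(\mathbf w)=\Prob(|g_{\mathbf w}|>\delta/2)$ for fixed $\mathbf w$. The functions $g_{\mathbf w}$ form an affine space of dimension at most $CR$, and \eqref{eq:vc} gives
\[
\E\,\Phi(\hat{\mathbf w})\leq C/L+C\sqrt{R/n_1}\leq C/\sqrt L .
\]
Now imagine one further independent measurement of a uniformly drawn $A$. If $|\hat\beta_A-\beta_A|>\delta$, then this measurement is not accepted, or it is accepted with $|\tilde\beta_A-\beta_A|>\delta/2$, or $|g_{\hat{\mathbf w}}|>\delta/2$. By \eqref{eq:direct}, the expected proportion of missed effects is thus at most $\chi(\bb)+C/\sqrt L$. Choose $L\geq m_0$ with $C/\sqrt L\leq\eta/2$, and add the failure probability $\eta/2$ of the first part.
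\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\lambda=\delta^2+S^{-t}+h$, $\eta=2^{-t-3}\varepsilon$ and $s=\lfloor\eta\lambda^{-1/t}/t\rfloor$. By (A2) and a union bound over subsets, a uniformly drawn effect of any given order fails to be moderate with probability at most $2^t4^{-t-1}\varepsilon=2\eta$.

If $s<t$, then $\lambda>(\eta/t^2)^t$. In this case we measure every effect directly with $m=\lceil L/\delta^2\rceil$. By \eqref{eq:direct}, the expected proportion of missed effects is at most $2\eta+C/L$, which is at most $\varepsilon$ for large $L$. The size is at most $Cp/\delta^2$, which is within the stated bound because $R\lambda\geq(\eta/t^2)^t$.

Let $s\geq t$. Then $s\leq S$, and a block of $s$ attributes has $n\leq s^t\leq\delta^{-2}$ effects. Moreover $\binom st\geq(s/t)^t\geq c/\lambda$. Let $T$ be a uniformly drawn block and let $\bb_T$ be the vector of its effects. Since $H_r(R)\leq\lambda^{r/t}$,
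\[
\Prob(\|\bb_T\|>R)\leq\E\sum_{A\subseteq T}\min(1,\beta_A^2/R^2)=\sum_{r=1}^t\binom srH_r(R)\leq\sum_{r=1}^t(s\lambda^{1/t})^r\leq\eta .
\]
Also $\E\chi(\bb_T)\leq2\eta$. Apply Lemma~\ref{lem:block} to $T$, and let $\phi_r$ be the expected proportion of missed effects among its effects of $r$ attributes. Then $\sum_r\binom sr\phi_r\leq4\eta n$.

Draw $\lceil\log(2/\varepsilon)\,p_t/\binom st\rceil\leq Cp\lambda$ independent blocks and use the design of Lemma~\ref{lem:block} in each. The total size is at most $Cp\lambda R/\delta^2$. Estimate $\beta_A$ from the first block that contains $A$. Each block contains $A$ with probability at least $\binom st/p_t$, so there is no such block with probability at most $\varepsilon/2$. If there is one, the first is uniform among the blocks containing $A$. On average over $|A|=r$ it therefore misses $\beta_A$ with probability $\phi_r$. By the monotonicity noted in Section~3,
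\[
\frac1p\sum_rp_r\phi_r\leq\sum_r\frac{\binom sr}{\binom st}\,\phi_r\leq\frac{4\eta n}{\binom st}\leq2^{t+2}\eta=\frac\varepsilon2 .
\]
This proves \eqref{eq:acc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
If $S^{-t}\leq\delta^2$, replacing $S$ by $K$ changes $\Gamma$ by a factor of at most two, which gives (a). For (b), Theorem~\ref{thm:main} gives $N^*/N_0\asymp S^t\Gamma$. By (A1) we have $H(1)\geq0.9\,\delta^2$, so the choice $R=1$ gives the upper bound. The lower bound follows from $\Gamma\geq S^{-t}$ and
\[
\Gamma\geq\inf_{R\geq1}\bigl(RS^{-t}+H(1)/R\bigr)\geq2\sqrt{S^{-t}H(1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We have $H(R)=R^{-2}\int_0^R2x\,\mu(|b|>x)\,dx\asymp R^{-\alpha}$ for $R\geq1$, where we put $\alpha=2$ in the case of finite variance. With $\lambda_0=\delta^2+S^{-t}\leq2$, the infimum of $R\lambda_0+R^{1-\alpha}$ over $R\geq1$ is of order $\lambda_0^{1-1/\alpha}$ for $\alpha>1$ and of order one for $\alpha\leq1$.
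\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Let $K\geq4t$ and consider \eqref{eq:nu} with $s=K$. For $1\leq d\leq3K/4$ the term $j=1$ gives $\nu\geq c\,dK^{t-1}$. For $d>3K/4$ use the term $j=t$ if $t$ is odd and $j=t-1$ if $t$ is even. Thus every pair of full profiles has $\nu=0$ or $\nu\geq cK^{t-1}$, and $\nu\geq cK^t$ if $K/4\leq d\leq3K/4$. Note that $\iota(0)=0$.

(a) For $\nu\geq\sigma^{-2}$ we have $\nu H(\bar a/v)=\int\min(\nu,b^2v^2/\sigma^2)\,\mu(db)$, which tends to infinity with $\nu$. By dominated convergence $\iota(\nu)\to0$, and Theorem~\ref{thm:lower} gives $N/p\to\infty$. The claim for $S=t$ follows from Theorem~\ref{thm:main} and $\Gamma\leq3$.

(b) Inserting $H(R)\geq cR^{-\alpha}$ into the definition of $\iota$ gives
\begin{equation}\label{eq:iota}
\iota(\nu)\leq C\min(\nu\delta^2,\sqrt\nu\,\delta)\,\nu^{-1/\alpha}\quad\text{for }\nu\geq1 .
\end{equation}
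In particular $\iota(\nu)\leq C\delta\nu^{1/2-1/\alpha}$, and both bounds follow from Theorem~\ref{thm:lower}.

(c) By \eqref{eq:iota} and Corollary~\ref{cor:rates}, we have $\iota(\nu)\leq C\omega(\nu)\,p/N^*$, where $\omega(\nu)=\nu^{1-1/\alpha}$ in the first case and $\omega(\nu)=\min\{(\nu\delta^2)^{1-1/\alpha},(\nu\delta^2)^{1/2-1/\alpha}\}$ in the second. In both cases $\omega\leq1$, and the supremum of $\omega$ outside the stated range tends to zero as $C_M\to\infty$. For large $C_M$ the pairs outside the range thus contribute at most half of the amount $cp$ required by Theorem~\ref{thm:lower}. Each remaining pair contributes at most $Cp/N^*$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Put $\kappa_0=t2^{t+2}$, and let $H$ be computed from $\mu$. Integrating the tail bound shows that every $\bb\in\Theta_\mu$ has $H_r(R)^{t/r}\leq H_r(R)\leq\kappa_0H(R)$. It satisfies (A2) as soon as $\kappa_0\mu(|b|>B)\leq4^{-t-1}\varepsilon$. So Theorem~\ref{thm:upper} gives the upper bound.

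For the lower bound draw all effects independently from $\mu$. By the theorem of \citet{daniels1945}, the empirical tail function of a sample from a continuous distribution exceeds $\kappa_0$ times the true tail function somewhere with probability $1/\kappa_0$. Hence $\Prob(\bb\notin\Theta_\mu)\leq2^{-t-2}$. A procedure that satisfies \eqref{eq:acc} on $\Theta_\mu$ is therefore $\delta$-accurate under this prior with tolerance $2^{-t-1}$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\end{document}
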